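# Deterministic Annealing with Two Clusters: Exponentially Many Phase Transitions and a PSPACE-Hard Zero-Temperature Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic annealing attacks K-Means by following a minimizer of a smooth free energy from high temperature to zero. It needs no initialization, and its path is usually pictured as a short sequence of cluster splits. We show that this path is intractable in the worst case, already for two clusters and unweighted data. For one update, we prove that near a critical temperature the soft centroid map can imitate any feedforward system of cubic units driven by the temperature. For the objective, we construct $n$ points on which the minimizer of the free energy jumps at least $2^{(n-6)/4}$ times. For trajectories, we prove that finding the partition returned by slow annealing is PSPACE-hard, even if a fifth of the points may be misassigned. Hence, unless $\mathrm P=\mathrm{PSPACE}$, no adaptive schedule or path-following method reproduces slow annealing in polynomial time.

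## 1 Introduction

Deterministic annealing (Rose, Gurewitz and Fox, 1990; Rose, 1998) is a classical remedy for the dependence of K-Means on its starting point. It softens the assignments at a temperature, places all centroids at the data mean, and cools gradually, reoptimizing after each change. Applied to mixture likelihoods, the same idea gives annealed EM (Ueda and Nakano, 1998). A practical schedule stands in for the limit of arbitrarily slow cooling. The usual justification is that the centroids move smoothly between phase transitions, so that only the transitions need care. This leaves two basic questions. How many transitions can there be? Can the result of slow cooling be computed in polynomial time? To our knowledge, neither has been answered.

We answer both, starting from the analysis of Felix Arredondo, Ucan Puc and Astengo Nouguez (2026). They describe the soft centroid map at the two ends of the temperature axis. At the critical temperature its restoring force vanishes along a principal direction of the data. At low temperature a margin protects the partition, so the errors of soft assignment do not build up along a trajectory. We use the first effect to make annealing compute. Many directions are made critical at once, so that tiny changes in the data program their behavior. Bistable coordinates then protect the stored bits through exponentially many operations and carry the answer down to the hard partition.

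**Main contributions.** All results hold for $k=2$ and for distinct, unweighted points with rational coordinates of polynomial bit length.

1. *One update.* A normal form shows that the soft centroid map realizes any triangular cubic system, with the temperature as its input (Section 4).
2. *Objective.* The global minimizer of the free energy can have $2^{\Omega(n)}$ discontinuities, and slow annealing makes as many jumps (Section 5).
3. *Trajectories.* The annealed partition is PSPACE-hard to compute or to approximate (Section 6).

| Level | Statement | Result |
|---|---|---|
| One update | A cascade of $m$ units is simulated by $2m+4$ points | Proposition 3 |
| Objective | At least $2^{(n-6)/4}$ discontinuous transitions | Theorem 6 |
| Trajectories | Recovering the output up to $n/5$ errors is PSPACE-hard | Theorem 9 |

*Table 1: The results, by level.*

**Organization of the Paper.** Section 2 discusses earlier work, and Section 3 defines slow annealing. Sections 4–6 follow the rows of Table 1, and Section 7 concludes. Appendix A contains the proofs.

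## 2 Related Work

**Annealing and its phase transitions.** Rose, Gurewitz and Fox (1990) derived the temperature at which a cluster splits. Rose (1994) used annealing to trace rate-distortion curves, with exactness conditional on following the transitions accurately. Parker, Gedeon and Dimitrov (2002) studied the bifurcations of a related information-theoretic problem, and Bonnaire, Decelle and Aghanim (2020) used the sequence of splits to describe multiscale data. These works analyze individual transitions or particular datasets. From Felix Arredondo et al. (2026) we take the formulation and the convergence of the inner iteration.

**Worst-case behavior of K-Means.** Lloyd's algorithm can take superpolynomially many steps (Arthur and Vassilvitskii, 2006), and exponentially many in the plane (Vattani, 2011). Predicting its output is PSPACE-complete (Roughgarden and Wang, 2016). These constructions choose the initial centroids and let $k$ grow, so they do not apply to a method that always starts at the mean. Manthey et al. (2024) prove hardness at $k=2$ for the Hartigan–Wong method, a discrete local search.

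**Path following.** Regularization paths can have exponentially many pieces for support vector machines (Gärtner, Jaggi and Maria, 2012) and for the Lasso (Mairal and Yu, 2012). Goldberg, Papadimitriou and Savani (2013) showed that the endpoints of homotopy methods for fixed points and games are PSPACE-hard to compute. These are the closest analogues of our two theorems.

**Computation in symmetric networks.** Geometrically decreasing scales are a known way to make symmetric couplings act in one direction (Schäffer and Yannakakis, 1991; Šíma and Orponen, 2003). We also use oscillation by repeated folding (Telgarsky, 2016), bit extraction (Bartlett, Maiorov and Meir, 1998), and the standard device of squaring by a second difference.

**Positioning.** In the network constructions, separated scales come from exponentially large weights. Here all observations have equal weight and comparable norm, and all directions feel the same temperature. The new step is to obtain the scales from distances to criticality, and to build a thermometer from the data whose feedback on the computation is cancelled.

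## 3 Setting: Free Energy and Slow Annealing

### 3.1 Annealing Runs

Let $X$ be a set of $n$ points whose covariance has largest eigenvalue $\lambda_{\max}$. The free energy of two centroids is

$$F_\sigma(\mu_1,\mu_2)=-2\sigma^2\sum_{x\in X}\log\sum_{j=1}^2 e^{-\|x-\mu_j\|^2/2\sigma^2}.$$

The *update* computes responsibilities $r_j(x)\propto e^{-\|x-\mu_j\|^2/2\sigma^2}$, normalized over $j$, and moves $\mu_j$ to $\sum_x r_j(x)x/\sum_x r_j(x)$. For fixed $\sigma>0$, its iterates converge from every starting point to a fixed point (Felix Arredondo et al., 2026).

**Definition 1 (Slow run).** A *$\delta$-slow run* uses finitely many decreasing positive values of $\sigma^2$. The first is at least $\lambda_{\max}$, the last is at most $\lambda_{\max}/4$, and consecutive values differ by at most $\delta$. Both centroids start at the mean. In the *stage* at each value, each centroid is displaced by an arbitrary vector of length at most $\delta$, and the update is iterated to its limit. At every limit, the Hessian of $F_\sigma$ is required to be nonnegative on all directions $(v,-v)$. The *output* is the nearest-centroid partition at the last limit.

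The Hessian requirement is weaker than local minimality. It says that the displacements do their job of letting unstable centroids separate.

### 3.2 Centrally Symmetric Data

From now on $X=\{\pm x_1,\dots,\pm x_N\}$ and $n=2N$. Write

$$\mu_{1,2}=\bar\mu\pm\theta/N,\qquad T=N\sigma^2,\qquad \omega=\langle\bar\mu,\theta\rangle .$$

A configuration is *symmetric* if $\bar\mu=0$. The update preserves symmetry. On symmetric configurations, the update and a positive affine rescaling of the free energy are

$$\Psi_T(\theta)=\sum_{i=1}^N x_i\tanh\frac{\langle x_i,\theta\rangle}{T},\qquad \Phi_T(\theta)=\frac{\|\theta\|^2}{2}-T\sum_{i=1}^N\log\cosh\frac{\langle x_i,\theta\rangle}{T}.$$

A *stable point* is a fixed point of $\Psi_T$ at which $\nabla^2\Phi_T=I-D\Psi_T$ is positive semidefinite.

Slow runs exist whenever the $x_i$ span the space, as they do below. For a $C^1$ map with everywhere nonsingular Jacobian, the points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Since $D\Psi_T\succ0$, displacements $(v,-v)$ with $v$ uniform in a small ball give a slow run almost surely.

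We do not assume that the displacements are mirrored in this way. The next lemma shows that symmetry restores itself. A superscript $+$ denotes the value after one update.

**Lemma 2 (Symmetry).** *Suppose that $\|\sum_i x_ix_i^\top\|\le1.105$.*

*(a) If $T\ge0.999$, every global minimizer of $F_\sigma$ is symmetric, and hence is a stable point.*

*(b) There are absolute constants $\omega_0,C>0$ such that, if $T\ge0.4$ and $|\omega|\le\omega_0$, then*

$$|\omega^+|\le0.8|\omega|,\qquad \|\bar\mu^+\|\le C|\omega|,\qquad \|\theta^+-\Psi_T(\theta)\|\le C\sqrt N|\omega| .$$

## 4 One Update: A Normal Form at a Critical Temperature

### 4.1 Simulating a Cascade

A *cascade* of $m$ units is a family of functions

$$f_j(z,t)=-\tfrac13z_j^3+\sum_{i\le j}w_{ji}z_i+b_j+b'_jt,\qquad j=1,\dots,m,\quad t\in[-1,1],$$

with rational coefficients. We encode it in $\mathbb R\times\mathbb R^m\times\mathbb R^{2L}$, where $L\ge0$. The coordinates of $\theta$ are $\theta_0$, then $\theta_1,\dots,\theta_m$, and then $2L$ coordinates $\theta_o$. The last group consists of $L$ *reference* and $L$ *answer* coordinates, with indicator vectors $\mathbf 1_{\rm ref}$ and $\mathbf 1_{\rm ans}$.

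With $a=0.47$, the $N=m+2+2L$ points $x_i$ are

$$
\begin{aligned}
&\text{anchors:}&&A_1=(a,\ p_1,\ \eta^5\mathbf 1_{\rm ref}),\qquad A_2=(2a,\ p_2,\ 0),\\
&\text{units:}&&U_j=\bigl(0,\ e_j+\tfrac12\eta^2Ve_j,\ \mathbb 1_{\{j=m\}}\eta^5\mathbf 1_{\rm ans}\bigr),\\
&\text{probes:}&&\text{the }2L\text{ coordinate vectors }e_o .
\end{aligned}\tag{1}
$$

Here $\eta$ is small, $p_1$ and $p_2$ are of order $\eta$, and $V$ is symmetric.

The anchors split the centroids at $T\approx5a^2=1.1045$. Near $T=1$ they hold $|\theta_0|$ close to the positive fixed point $u$ of

$$\psi(v)=a\tanh(av)+2a\tanh(2av),$$

and all other directions become critical together. We magnify this *window* of temperatures by setting

$$T=1+\eta^2\tau t\quad(-1\le t\le1),\qquad z_j=\frac{\theta_j}{\eta\rho_j}.$$

**Proposition 3 (Normal form).** *Given a cascade, $L\ge0$ and $\varepsilon\in(0,\frac1{10})$, rational parameters $\eta,\tau,\rho_j,p_1,p_2,V$ with the following properties can be computed in time polynomial in the size of the cascade, $L$ and $\log(1/\varepsilon)$. Put $\delta=\eta^8/N$.*

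*(a) After a possible change of sign, every stable point in the window has $\theta_0\ge u/2$ and $|f_j(z,t)|\le\varepsilon$ for all $j$.*

*(b) In a $\delta$-slow run, every limit with $T\ge0.4$ is a stable point. Label the centroids so that $\theta_0>0$ at the first limit in the window. From that limit until the window ends, $\theta_0\ge u/2$, and every update has the form*

$$z_j^+=z_j+\eta^2\rho_j^2\bigl(f_j(z,t)+\mathrm{err}_j\bigr),\qquad|\mathrm{err}_j|\le\varepsilon .$$

*During this time, each update or displacement changes every $z_j$ by at most $\varepsilon$. Consecutive values of $t$ differ by at most $\varepsilon$.*

We call $f_j+\mathrm{err}_j$ the *drift* of unit $j$. It vanishes at every limit.

The two anchors serve as a thermometer. Their responsibilities vary differently with $T$, so their forces on the units can cancel at $T=1$ without cancelling nearby. The units also push back on the anchors. This feedback is not negligible, but it is linear to leading order, and $V$ is chosen to remove it.

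### 4.2 Gates and Latches

A unit is a *gate* if $w_{jj}=-1$ and a *latch* if $w_{jj}=1$. We always list the gates first. Let $g$ be the inverse of $z\mapsto z+z^3/3$. The gates have the unique equilibrium

$$\bar z_j(t)=g\Bigl(\sum_{i<j}w_{ji}\bar z_i(t)+b_j+b'_jt\Bigr).$$

A *program* is a straight-line program with input $t\in[-1,1]$ whose instructions are rational affine combinations, squares and absolute values. In particular, it can take minima, maxima and products.

**Lemma 4 (Gates evaluate programs).** *Suppose that all values of a program are bounded by $H\ge1$. In time polynomial in its size, $\log H$ and $\log(1/\varepsilon_0)$, one can construct gates such that each value of the program is uniformly within $\varepsilon_0$ of an affine function of $t$ and $\bar z(t)$. If there are no absolute values, each square uses two gates and is represented by an affine function of those two gates alone.*

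**Lemma 5 (Gates follow their equilibrium).** *Let $B\ge4$ bound the coefficients of the cascade in absolute value. At the points of Proposition 3(a), and at all iterates and limits in the window covered by Proposition 3(b), every gate satisfies $|z_j-\bar z_j(t)|\le\varepsilon(4B)^j$.*

This bound does not depend on the number of stages or updates. Take $\varepsilon_0=1/200$ and $\varepsilon\le(4B)^{-m}/400$. A latch can then receive any value of a program as an input, with a total error of at most $1/100$ in its drift.

## 5 The Objective: Exponentially Many Phase Transitions

A latch with input $h$ has drift $z-z^3/3+h$. It has two stable states when $|h|<2/3$, and one of them disappears when $|h|$ exceeds $2/3$. An oscillating input therefore forces it to jump repeatedly.

**Theorem 6 (Number of transitions).** *For every $r\ge1$ there is a set of $n=4r+6$ points in $\mathbb Q^{2r+2}$, with coordinates of $\mathrm{poly}(r)$ bits, a number $\Delta>0$, and temperatures $T_0>\dots>T_{2^r}$ such that the following hold on $[T_{2^r},T_0]$, with $m=2r+1$.*

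*(a) Every global minimizer of $F_\sigma$ is a stable point.*

*(b) Every stable point has $|\theta_0|\ge\Delta$ and $|\theta_m|\ge\Delta$.*

*(c) For $T$ sufficiently close to $T_i$, every stable point has $\operatorname{sign}(\theta_0\theta_m)=(-1)^i$.*

*Consequently, any choice of one stable point for each temperature has at least $2^r$ discontinuities, even if the labels of the centroids are ignored. Every sufficiently slow run has at least $2^r$ stages at which $\theta$ moves by $\Delta$ or more.*

The size $\Delta$ does not shrink as the schedule is refined. By (a), the jumps belong to the objective itself, so they remain if the inner iteration is replaced by an exact global solver. The two centroids are distinct throughout this range, so none of these transitions is a split.

## 6 Trajectories: The Annealed Partition Is PSPACE-Hard

### 6.1 Memory under a Margin

Consider a $\delta$-slow run with latches $\ell_0,\dots,\ell_r$ whose drifts are

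$$\ell_j-\tfrac13\ell_j^3+c_j(t)+\tfrac1{10}\ell_{j-1}+\mathrm{err},\qquad|\mathrm{err}|\le\tfrac1{100},\quad\ell_{-1}=0.\tag{2}$$

At a limit, a latch *holds true* if $\ell_j\ge1.2$ and *holds false* if $\ell_j\le-1.2$.

Divide the window into consecutive *slots*. In each slot, latch $j$ has a *command* $C_j\in\{0,\pm\frac23,\pm1\}$, and at most one command is nonzero. Assume that $c_j(t)$ lies between $0$ and $C_j$ throughout the slot and equals $C_j$ at one or more of its stages.

**Lemma 7 (Latch operations).** *Each slot after the first acts as follows.*

*(a) Under command $0$, a latch that holds a value keeps it, and it has that sign and modulus at least $1$ at every iterate.*

*(b) Command $1$ writes true, and command $-1$ writes false.*

*(c) If latches $j-1$ and $j$ hold values, command $\frac23$ writes their disjunction to latch $j$, and command $-\frac23$ writes their conjunction.*

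### 6.2 From the Window to the Hard Partition

The latches are microscopic, and the normal form does not describe them below the window. The probes record the result before that happens. Each probe crosses its own critical temperature at $T=1$, and a very weak force decides which way it falls.

**Lemma 8 (Readout).** *Let $N\ge10$ and $\varsigma\in\{\pm1\}$. Suppose that a $\delta$-slow run, labeled as in Proposition 3, has $\varsigma z_m\ge1$ at all iterates and limits with $-1\le t\le\frac12$. Then its output assigns $e_o$ to the first cluster for each reference coordinate, and $\varsigma e_o$ to the first cluster for each answer coordinate. The negatives of these points go to the second cluster.*

**Theorem 9 (Hardness of slow annealing).** *From a quantified Boolean formula one can compute, in polynomial time, a set $X$ of $n$ rational points and a rational $\delta>0$ with the following property. The truth value of the formula can be read in polynomial time from any partition that differs in at most $n/5$ points, up to relabeling, from the output of some $\delta$-slow run on $X$. Finding such a partition is therefore PSPACE-hard.*

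A slower run is also $\delta$-slow, so the theorem covers the limit of arbitrarily slow cooling. An optimal 2-means partition can be computed with an NP oracle. Unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, even an exact K-Means solver does not suffice to predict slow annealing in polynomial time.

**Remark 10 (Other forms of annealing).** With mirrored displacements, both clusters keep mass $1/2$ on our data. The same runs are then runs of mass-constrained annealing with two centroids (Rose, 1998). They are also runs of annealed EM for the mixture $\frac12\mathcal N(\mu,s^2I)+\frac12\mathcal N(-\mu,s^2I)$ with known $s^2\le\lambda_{\max}/4$. Theorem 9 applies to both.

## 7 Conclusions

With only two centroids, the annealing path can have exponentially many discontinuous transitions, and their combined effect on the final partition is PSPACE-hard to determine. Annealing removes the choice of initialization, but its slow limit is still intractable in the worst case.

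Our datasets have dimension proportional to $n$, and their transitions lie in an exponentially narrow window. The results do not bound the distortion reached by short practical schedules. It remains open whether similar behavior occurs in fixed dimension, with an unlimited number of centroids, or after a random perturbation of the data.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 2.** (a) Put $\mu=\theta/N$, $\alpha=\|\mu\|^2/\sigma^2$, $b=\langle\bar\mu,\mu\rangle/\sigma^2$ and $h=\langle x,\mu\rangle/\sigma^2$. Let $\mathbb E$ denote the average over $x\in X$. Up to an additive constant, $F_\sigma/(2n\sigma^2)$ equals

$$G(\bar\mu,\mu)=\frac{\|\bar\mu\|^2}{2\sigma^2}+\frac\alpha2-\mathbb E\log\cosh(h-b),\qquad G(0,0)=0 .$$

We have $b^2\le\alpha\|\bar\mu\|^2/\sigma^2$, $\mathbb Eh=0$ and $\mathbb Eh^2\le1.11\alpha$.

Suppose that $\alpha\ge1$, and set $S=\sqrt{1.11\alpha+b^2}\ge1$. The function $v\mapsto\log\cosh\sqrt v$ is increasing and concave, so

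$$G\ge\frac\alpha2+\frac{S^2}{2\alpha}-0.555-\log\cosh S\ge S-\log\cosh S-0.555\ge1-\log\cosh1-0.555>0 .$$

Thus a global minimizer has $\alpha<1$. The function $b\mapsto\mathbb E\log\cosh(h-b)$ is even and has second derivative at most $1$. Hence

$$G(\bar\mu,\mu)-G(0,\mu)\ge(1-\alpha)\|\bar\mu\|^2/(2\sigma^2),$$

which forces $\bar\mu=0$.

(b) Let $h_i=\langle x_i,\theta\rangle/T$ and $b=\omega/T$, and define

$$\pi_i=\frac{\tanh(h_i-b)+\tanh(h_i+b)}2,\qquad q=\frac1N\sum_i\frac{\tanh(h_i-b)-\tanh(h_i+b)}2 .$$

The clusters have masses $N(1\pm q)$ and weighted sums $\pm\sum_i\pi_ix_i$. Therefore, at every temperature,

$$\theta^+=\frac{\sum_i\pi_ix_i}{1-q^2},\qquad\bar\mu^+=-\frac{q\,\theta^+}N,\qquad\omega^+=-\frac{q\|\theta^+\|^2}N .\tag{3}$$

Let $Q=\frac1N\sum_i\tanh^2h_i$. For $T\ge0.4$ we have, with absolute constants,

$$\pi_i=\tanh h_i+O(|\omega|),\qquad |q|\le|b|\bigl(1-Q+O(|\omega|)\bigr),\qquad \|\theta^+\|^2/N\le1.105\,Q+O(|\omega|).$$

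Since $1.105\,Q(1-Q)/T<0.7$, all three bounds follow. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 3.**

*Step 1: scales.* Let $M\ge10$ be an integer bounding $m$, $1/\varepsilon$ and the absolute values of the coefficients. Set

$$R=10M,\qquad\rho_j=M^{-2j},\qquad\tau=\rho_m^2/(4MR).$$

Define a symmetric matrix $W$ by $W_{ji}=\rho_j^3w_{ji}/\rho_i$ for $i\le j$. Put $\hat b_j=\rho_j^3b_j$, $\hat b'_j=\rho_j^3b'_j$ and $y_j=\rho_jz_j=\theta_j/\eta$. With the cube taken coordinatewise, let

$$\mathcal L(y,t)=-\tfrac13y^3+Wy-\tau ty+\hat b+t\hat b' .$$

Substitution gives

$$\frac{\mathcal L_j}{\rho_j^3}=f_j(z,t)+\sum_{i>j}\Bigl(\frac{\rho_i}{\rho_j}\Bigr)^4w_{ij}z_i-\frac{\tau t}{\rho_j^2}z_j .$$

Consequently,

$$\bigl|\mathcal L_j/\rho_j^3-f_j\bigr|\le\varepsilon/2\quad\text{if }\|z\|_\infty\le R,\tag{4}$$

$$\bigl|\mathcal L_j/\rho_j^3+\tfrac13z_j^3\bigr|\le(M^2+1)\|z\|_\infty+2M\quad\text{for all }z.\tag{5}$$

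For the rest of the appendix, $O(\cdot)$ hides a factor bounded by a fixed power of $NM^m$, independently of $\eta$. We take $\eta=(NM^m)^{-C_0}$, where $C_0$ is a sufficiently large absolute integer. Then $\eta$ has polynomial bit length, and every $O(\eta)$ term below is as small as required, even after division by $\varepsilon$, $\rho_m^3$ or $\tau^2$.

*Step 2: the data.* The function $\psi$ is odd, bounded and strictly concave on $(0,\infty)$, with $\psi'(0)>1$. Thus $v-\psi(v)$ has exactly the zeros $0,\pm u$, all simple, and $\kappa:=\psi'(u)\in(0,1)$.

Put $s_1=\tanh(au)$, $s_2=\tanh(2au)$ and $s'_i=1-s_i^2$. Define

$$D=a(s'_1s_2-2s'_2s_1)=\frac{4as_1^3(1-s_1^2)}{(1+s_1^2)^2}>0,\qquad E=s'_1s_2^2+s'_2s_1^2 .$$

Choose

$$\xi=-\frac{1-\kappa}{Du\tau}\hat b',\qquad p_1=\eta s_2\xi+\frac{\eta^3}{s_1}\hat b,\qquad p_2=-\eta s_1\xi,\qquad V=W-\Bigl(E+\frac{D^2}{1-\kappa}\Bigr)\xi\xi^\top .$$

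Round $p_1,p_2,V$ to accuracy $\eta^8$. This takes polynomial time, since $u$ is a simple root of a fixed elementary function. The rounding is absorbed in all error terms below.

We have $\|\sum_ix_ix_i^\top\|=5a^2+O(\eta)\le1.105$, so Lemma 2 applies. A displacement changes $\theta$ by at most $\eta^8$, and consecutive values of $T$ differ by at most $\eta^8$. A stage that follows a symmetric limit starts with $\omega=O(\eta^8)$. By Lemma 2(b) and induction, every limit with $T\ge0.4$ is symmetric, and hence is a stable point. Every update at these temperatures satisfies

$$\theta^+=\Psi_T(\theta)+O(\eta^8).\tag{6}$$

*Step 3: expansion.* Write $\theta_0=Tu+\eta^2v$. Suppose that $y$, $v$ and the probe coordinates are $O(1)$. The hyperbolic tangents at the two anchors are

$$s_1+\eta^2s'_1\bigl(av+s_2\langle\xi,y\rangle\bigr)+O(\eta^4),\qquad s_2+\eta^2s'_2\bigl(2av-s_1\langle\xi,y\rangle\bigr)+O(\eta^4).$$

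In coordinates $1,\dots,m$ of $\Psi_T$, the terms of order $\eta$ from the two anchors cancel. Their total contribution is

$$\eta^3\bigl[\hat b+(Dv+E\langle\xi,y\rangle)\xi\bigr]+O(\eta^5).$$

The units contribute $\eta y+\eta^3(Vy-\tau ty-y^3/3)+O(\eta^5)$, and the probes contribute nothing. Coordinate $0$ of $\Psi_T$ equals $u+\eta^2(\kappa v+D\langle\xi,y\rangle)+O(\eta^4)$.

Define

$$v^*(y,t)=\frac{D\langle\xi,y\rangle-u\tau t}{1-\kappa}.$$

By the choice of $\xi$ and $V$, any update of the form (6) satisfies

$$y^+=y+\eta^2\bigl[\mathcal L(y,t)+D(v-v^*)\xi+O(\eta^2)\bigr],\qquad v^+-v^*=\kappa(v-v^*)+O(\eta^2),\tag{7}$$

where $v^*=v^*(y,t)$.

*Step 4: stable points.* Let $\theta$ be a stable point in the window, and put $\varrho=\max_{1\le j\le m}|\theta_j|$. The fixed-point equation gives $\theta=O(1)$, $|\theta_o|\le2$ and

$$\theta_0=\psi(\theta_0)+O(\eta^2+\eta\varrho).$$

Hence $\theta_0$ is within $O(\eta^2+\eta\varrho)$ of $0$, $u$ or $-u$. The first case is impossible, because there $\partial_0^2\Phi_T=1-5a^2+O(\eta)<0$. After a change of sign, $\theta_0=u+O(\eta^2+\eta\varrho)$.

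The anchors now contribute $O(\eta^3+\eta^2\varrho)$ to coordinates $1,\dots,m$. The equation for the largest of these coordinates gives

$$\varrho-\tanh\varrho=O(\eta^3+\eta^2\varrho).$$

The left side is at least $\min(\varrho,\varrho^3)/5$, so $\varrho=O(\eta)$. Thus $y$ and $v$ are $O(1)$, and (7) applies. At a fixed point it gives $v-v^*=O(\eta^2)$ and $\mathcal L=O(\eta^2)$. By (5),

$$\tfrac13\|z\|_\infty^3\le(M^2+1)\|z\|_\infty+2M+1,$$

so $\|z\|_\infty\le R-1$. Part (a) follows from (4).

*Step 5: an invariant set.* Let

$$\mathcal U_t=\bigl\{\theta:\ \|z\|_\infty\le R,\ \ |v-v^*(y,t)|\le\eta,\ \ |\theta_o|\le3\text{ for all }o\bigr\}.$$

On $\mathcal U_t$, equations (4) and (7) give the update claimed in (b), with steps of size $O(\eta^2)\le\varepsilon$.

This set is invariant under the update. By (5), a coordinate with $|z_j|\ge R-1$ moves inward, and the other coordinates cannot reach $R$ in one step. Since $y^+-y=O(\eta^2)$, we have

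$$|v^+-v^*(y^+,t)|\le\kappa\eta+O(\eta^2)\le\eta .$$

Finally, $|\theta_o^+|\le2$.

By Step 4, a stable point with $\theta_0>0$ satisfies all three constraints with room to spare. Changing $\theta$ and $T$ by at most $\eta^8$ changes $z$, $t$, $v$ and $v^*$ by $O(\eta^6)$. The next stage therefore starts in the set $\mathcal U_t$ of its own temperature, and its limit is again a stable point with $\theta_0>0$. Induction over the stages proves (b). ∎

**Proof of Lemma 4.** On $[-2H,2H]$, every instruction has a Lipschitz constant of polynomial bit length. It therefore suffices to replace each instruction with a local error of $2^{-p}$, for a sufficiently large polynomial $p$. All perturbed values then stay in this interval.

We first remove absolute values. The odd polynomial $\chi(y)=(3y-y^3)/2$ maps $[0,1]$ into itself. It satisfies $\chi(y)\ge\frac{11}8y$ on $[0,\frac12]$ and $1-\chi(y)\le\frac58(1-y)$ on $[\frac12,1]$. Hence, for $J$ a constant multiple of $p+\log(2H)$, the function $y\,\chi^{\circ J}(y/2H)$ is within $2^{-p}$ of $|y|$ on $[-2H,2H]$. Products are differences of squares. We obtain a program of polynomial size that has no absolute values and whose values are bounded by a polynomial in $H$.

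We apply the same error accounting to this new program. Since $g(4/3)=1$ and $g''(4/3)=-1/4$, Taylor's theorem gives

$$\Bigl|\frac4{\lambda^2}\Bigl(2-g(\tfrac43+\lambda y)-g(\tfrac43-\lambda y)\Bigr)-y^2\Bigr|\le C\lambda^2y^4\qquad(|\lambda y|\le1)$$

for an absolute constant $C$. Each square can thus be replaced by two gates, with a sufficiently small $\lambda$ of polynomial bit length. Affine instructions are absorbed into the coefficients. ∎

**Proof of Lemma 5.** The function $g$ is 1-Lipschitz, so by induction $\bar z_j$ is $(2B)^j$-Lipschitz in $t$.

Assume the claim for all $i<j$, and put $K_j=\varepsilon+B\varepsilon\sum_{i<j}(4B)^i$. The drift of gate $j$ differs by at most $K_j$ from

$$(\bar z_j+\bar z_j^3/3)-(z_j+z_j^3/3).$$

It therefore points toward $\bar z_j$ whenever $|z_j-\bar z_j|>K_j$. In particular, $|z_j-\bar z_j|\le K_j$ at every stable point under consideration.

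A new stage starts at distance at most $K_j+\varepsilon+(2B)^j\varepsilon$ from $\bar z_j$. Steps have length at most $\varepsilon$, so this bound persists during the stage. Finally,

$$K_j+\varepsilon+(2B)^j\varepsilon\le\varepsilon(4B)^j\Bigl(\frac1{2B}+\frac B{4B-1}+\frac12\Bigr)\le\varepsilon(4B)^j .\qquad∎$$

### A.3 Proofs for Section 5

**Proof of Theorem 6.** Starting from $t$, iterate $y\mapsto2y^2-1$ a total of $r$ times. The result $c(t)=\cos(2^r\arccos t)$ equals $(-1)^i$ at $t_i=\cos(\pi i/2^r)$.

Lemma 4 represents $c$ with $2r$ gates. Add one latch, unit $m=2r+1$, with this input. The input involves only the last two gates, so $b'_m=0$. Apply Proposition 3 with $L=0$ and $\varepsilon=(4B)^{-m}/400$. This gives $n=2(m+2)=4r+6$ points. Put $T_i=1+\eta^2\tau t_i$.

Part (a) is Lemma 2(a).

For (b), take a stable point with $\theta_0\ge u/2$. Since $b'_m=0$, we have $\xi_m=0$ and $V_{mm}=\rho_m^2$ up to rounding. Keeping only the contribution of $U_m$ to the Hessian gives

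$$0\le\partial_m^2\Phi_T\le1-\frac{(1+\eta^2V_{mm}/2)^2}{T\cosh^2(\langle U_m,\theta\rangle/T)}=\eta^2\bigl(\rho_m^2z_m^2-\rho_m^2+\tau t\bigr)+O(\eta^4).$$

Hence $|z_m|\ge\frac12$, and (b) holds with $\Delta=\eta\rho_m/2$.

For (c), Lemma 5 gives $|z_m-z_m^3/3+c(t)|\le1/100$. Since $z-z^3/3\ge-2/3$ for all $z\le2$, the condition $c(t)>0.9$ forces $z_m>2$. Likewise, $c(t)<-0.9$ forces $z_m<-2$.

The product $\theta_0\theta_m$ is unchanged when the centroids are swapped. It is bounded away from zero, and its sign changes inside each interval $(T_{i+1},T_i)$. Every selection of stable points is therefore discontinuous in each of these intervals. A sufficiently slow run visits the neighborhoods in (c), so the sign changes between consecutive limits at least $2^r$ times. By (b), each such change moves $\theta$ by at least $\Delta$. ∎

### A.4 Proofs for Section 6

**Proof of Lemma 7.** Write the drift (2) as $\ell_j-\ell_j^3/3+h$, and recall that steps and displacements are smaller than $0.1$.

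We first show by induction on $j$ that $|\ell_j|\le2.5$ throughout. If this holds for $j-1$, then $|h|\le1.26$, and the drift points inward when $|\ell_j|\ge2.3$. All limits therefore have $|\ell_j|<2.3$, and all iterates have $|\ell_j|\le2.5$. It follows that $|h-c_j|\le0.26$.

We use the following two facts and their mirror images.

- *Keeping.* If the latch holds true and $h\ge-0.6$ during the next stage, then all iterates of that stage are at least $1$, and the latch holds true at its limit. Indeed, $\ell-\ell^3/3\ge0.624$ on $[1,1.2]$, so the drift is positive there.
- *Writing.* If $h>2/3$ at a limit, then $\ell_j>2$, so the latch holds true.

Under command $0$ we have $|h|\le0.26$, which proves (a).

Under command $1$ we have $h\ge-0.26$ throughout the slot and $h\ge0.74$ at some stage. The latch is written at that stage and kept afterward. This proves (b).

Under command $\frac23$, latch $j-1$ has command $0$, so (a) applies to it. If it holds true, then $h\ge0.09$ throughout and $h\ge\frac23+0.09$ at some stage, so latch $j$ ends true. If it holds false, then $-0.26\le h\le\frac23-0.09<0.6$, so latch $j$ keeps its value. This is the disjunction. The negative commands are symmetric. ∎

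**Proof of Lemma 8.**

*Inside the window.* By (1) and (6), for $T\ge0.4$ each probe coordinate obeys

$$\theta_o^+=\tanh(\theta_o/T)+\eta^5s+O(\eta^8),\tag{8}$$

with no error term at a limit. Here $s$ is the hyperbolic tangent at $A_1$ for a reference coordinate, and at $U_m$ for an answer coordinate.

On $\mathcal U_t$ these two values are $s_1+O(\eta^2)$ and $\eta\rho_mz_m+O(\eta^3)$. For answer coordinates, multiply both $\theta_o$ and $s$ by $\varsigma$. We may then assume that $s\ge\eta\rho_m/2$ for $-1\le t\le\frac12$, and we must show that $\theta_o$ ends positive.

Some stage has $0<t\le\frac12$, and hence $T>1$. Its limit satisfies $\theta_o-\tanh(\theta_o/T)>0$, so $\theta_o>0$. Whenever $\theta_o\ge0$ in the rest of the window, (8) gives $\theta_o^+\ge\eta^6\rho_m/4>\eta^8$. Positivity therefore survives all updates and displacements there.

Let $\nu=\eta^2\tau/2$. At the last limit in the window, $T\le1-\nu$ and $\theta_o\ge\tanh(\theta_o/T)$. The inequality $\tanh v\ge v-v^3/3$ gives $\theta_o\ge T\sqrt{3\nu}\ge1.5\sqrt\nu$.

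*From the window to $T=0.4$.* If $T\le1-\nu$ and $\theta_o\ge(1-\nu)\sqrt\nu$, then, whatever the value of $s\in[-1,1]$,

$$\theta_o^+\ge\tanh\sqrt\nu-2\eta^5\ge(1-\nu)\sqrt\nu+\tfrac23\nu^{3/2}-2\eta^5\ge(1-\nu)\sqrt\nu+\eta^8 .$$

Thus $\theta_o$ stays positive over this whole range.

*Below $T=\frac12$.* Consider the first limit with $T\le\frac12$. It is a stable point, and $T=\frac12+O(\eta^8)$. Coordinate $0$ satisfies $\theta_0=\psi(2\theta_0)+O(\eta)$. Every other coordinate satisfies $\theta_j=\tanh(2\theta_j)+O(\eta)$.

Each of the unperturbed equations has three simple roots. The root $0$ is excluded because the corresponding diagonal entry of the Hessian would be negative. Hence $|\theta_0|>1.2$, and all other coordinates have modulus greater than $0.9$.

We claim that from now on all coordinates keep their signs, with

$$|\theta_0|\ge1,\qquad|\theta_j|\ge0.8\ \ (j\ne0),\qquad\|\theta\|\le3\sqrt N,\qquad|\omega|\le\eta^7 .$$

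Under these conditions, $\langle x_i,\theta\rangle\pm\omega$ has the sign of the coordinate of $\theta$ along which $x_i$ mainly points. Its modulus is at least $0.46$ for $A_1$, at least $0.93$ for $A_2$, and at least $0.79$ for all other points. Since $T\le\frac12$, equation (3) preserves all signs and gives

$$|\theta_0^+|\ge a\tanh0.92+2a\tanh1.86>1.2,\qquad|\theta_j^+|\ge\tanh1.58-O(\eta)>0.9 .$$

The function $v\operatorname{sech}^2v$ is at most $0.45$ and decreases for $v\ge1$. Therefore

$$|q|\le\frac{|\omega|}T\Bigl(\operatorname{sech}^2\frac{0.79}T+\frac2N\operatorname{sech}^2\frac{0.46}T\Bigr)\le0.52|\omega| .$$

By (3), $\|\theta^+\|^2\le1.12N$ and $|\omega^+|\le0.6|\omega|$. Every limit is thus symmetric, and the next displacement preserves the claimed conditions.

The last limit is symmetric and has the required probe signs. At a symmetric configuration, $\pm e_o$ is nearer to $\mu_1$ exactly when $\pm\theta_o>0$. ∎

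**Proof of Theorem 9.** Deciding a formula $Q_r\beta_r\cdots Q_1\beta_1\,\varphi(\beta)$ is PSPACE-complete (Stockmeyer and Meyer, 1973).

*The commands.* Enumerate the assignments $\beta$ in binary order, with $\beta_1$ least significant. For each assignment use $2r+1$ slots, leaving a slot idle when its condition fails.

1. For $j=1,\dots,r$: if $\beta_1=\dots=\beta_j=0$, write false to latch $j$ when $Q_j=\exists$, and true when $Q_j=\forall$.
2. Write $\varphi(\beta)$ to latch $0$.
3. For $j=1,\dots,r$: if $\beta_1=\dots=\beta_{j-1}=1$, combine latch $j-1$ into latch $j$, by disjunction when $Q_j=\exists$ and by conjunction when $Q_j=\forall$.

By induction on $j$, after a round with $\beta_1=\dots=\beta_j=1$, latch $j$ holds the value of $Q_j\beta_j\cdots Q_1\beta_1\varphi$ at the current $\beta_{j+1},\dots,\beta_r$. Indeed, since its last initialization it has been combined with latch $j-1$ exactly twice, once for each value of $\beta_j$. At the end, latch $r$ holds the truth value of the formula.

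Choose the least $P$ with $(2r+1)2^r<2^P$. Number these slots from $1$, and let slot $0$ and all later slots be idle. The command $C_j(i)$ in slot $i$ is computed from the bits of $i$ by a Boolean circuit of polynomial size.

*The control signals.* Put $x=2^{P+1}(1-t)\in[0,2^{P+2}]$, and assign $t$ to slot $\lfloor x\rfloor$. A program computes $d=\operatorname{dist}(x,\mathbb Z)$ by applying the folds $y\mapsto|y-2^i|$ for $i=P+1,\dots,0$, followed by $y\mapsto\frac12-|y-\frac12|$.

Starting again from $y=x$, for $i=P+1,\dots,0$ it computes

$$\mathrm{bit}_i=\min\{1,\max\{0,4(y-2^i)\}\}$$

and subtracts $2^i\mathrm{bit}_i$ from $y$. When $d\ge\frac14$, these are exactly the bits of $\lfloor x\rfloor$. Evaluating the Boolean circuit with $\min$, $\max$ and $1-y$ gives a value $\hat C_j$ that equals $C_j(\lfloor x\rfloor)$ whenever $d\ge\frac14$. Set

$$\gamma=8\max\{d-\tfrac14,0\},\qquad c_j(t)=\max\{-\gamma,\min\{\gamma,\hat C_j\}\}.$$

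Then $c_j$ always lies between $0$ and the current command, and it equals the command when $d\ge\frac38$. In each slot, this last condition holds on a $t$-interval of length $2^{-P-3}$. The program has polynomial size, and its values have a bound of polynomial bit length.

*The dataset.* Apply Lemma 4 with $\varepsilon_0=1/200$, and append the latches $\ell_0,\dots,\ell_r$ with the inputs in (2), so that $z_m=\ell_r$. Apply Proposition 3 with

$$L=2m+5,\qquad\varepsilon=\min\{(4B)^{-m}/400,\ 2^{-P-4}\}.$$

The whole construction takes polynomial time.

In any $\delta$-slow run, the first stage in the window belongs to slot $0$, and each slot of the computation contains a stage with $d\ge\frac38$. Lemma 5 gives the drifts (2), so Lemma 7 shows that every command is executed. All slots with $t\le\frac12$ are idle. There, $\varsigma z_m\ge1$ at every iterate and limit, where $\varsigma=1$ if the formula is true and $\varsigma=-1$ otherwise.

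Lemma 8 now determines the output on the $4L$ points $\pm e_o$. The two labelings for $\varsigma=\pm1$ differ on $2L$ of these points, whether or not the clusters are swapped. Since $n=2m+4+4L<5L$, a partition with at most $n/5$ errors has fewer than $L$ errors. It is therefore strictly closer, up to relabeling, to the correct labeling, and this reveals $\varsigma$. ∎
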